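# Online Allocation with Differential Privacy against Coalitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint differential privacy (JDP) protects a user of an online allocation system even if all other users collude, while the attacks that motivate it involve one user watching its own allocations. We ask what protection against collusion costs. Consider $T$ i.i.d. users with at most $K$ actions each, $m$ resources with budget $B$ each, and an attacker who sees $k$ actions.

For a near-optimal *ratio* to the offline optimum, collusion costs a factor $\sqrt k$. A budget of $\widetilde O(\sqrt k/\epsilon)$ suffices, and order $\sqrt k/\epsilon$ is necessary when $m$ and $T/B$ are at least of order $k$.

For *regret* with many resources, collusion is free. Whenever the minimax regret is sublinear, it is $\widetilde\Theta\big(T(\ln K)^{1/4}/\sqrt{\epsilon B}\big)$ for every $k$. The lower bound needs only one observed action. The upper bound holds under full JDP, depends polylogarithmically on $m$, and keeps the optimal adversarial competitive ratio.

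## 1 Introduction

In online allocation, the user of round $t$ brings a context $y_t=(\mathcal X_t,f_t,b_t)$: a menu of actions, a reward function, and a consumption function for $m$ resources. The allocator picks $x_t\in\mathcal X_t$ immediately. Its reward $F=\sum_t f_t(x_t)$ is compared with

$$
\mathrm{OPT}=\max\Big\{\sum_{t=1}^T f_t(x_t)\;:\;\sum_{t=1}^T b_t(x_t)\le B\mathbf 1,\ x_t\in\mathcal X_t\Big\}.
$$

Shared budgets let one user's action reveal information about other users. Yang, Zhou, Mushsharat and Ren [1] describe an attacker who submits requests and observes how they are served. Their defense is JDP, and their algorithm PPOA-FTRL has regret $\widetilde O(\sqrt{T/\epsilon})$, with hidden factors polynomial in $m$. The attacker sees only its own actions, but JDP guards against an attacker who sees all $T-1$ other actions. This leads to our question:

*How much of the cost of privacy in online allocation is due to collusion?*

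There are three difficulties. **(1) Indirect leakage.** If decisions feed back into prices, one user's influence can reach the attacker through honest users. **(2) Lower bounds from one action.** The known lower bound for private packing pools the allocations of many users. **(3) The optimal JDP rate.** Showing that collusion is free requires an optimal JDP algorithm, and privatizing all $m$ budgets loses a power of $m$.

Our contributions are as follows.

- **The ratio depends on the coalition size.** Against $k$ observed actions, any fixed ratio below one is attainable with budget $\widetilde O(\sqrt k/\epsilon)$ (Theorem 4). Order $\sqrt{\min\{k,m,T/B\}}/\epsilon$ is necessary (Theorem 2).
- **With many resources, the regret does not.** One observed action forces regret $\widetilde\Omega(T(\ln K)^{1/4}/\sqrt{\epsilon B})$ (Theorem 1), and a JDP algorithm attains this rate (Theorem 5).
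- **The rate $\sqrt{T/\epsilon}$ has a precise meaning.** For fixed $K$ and $T/B$, it is achievable without any polynomial factor in $m$, and it is optimal up to logarithms once $m\gtrsim\epsilon T$.

## 2 Application Examples

Two applications from [1] illustrate our parameters.

**Model routing.** A tenant of an edge service that sends $k$ prompts sees which model answered each. The menu is small, with eleven models in the experiments of [1]. A rate limit bounds $k$, and Theorem 4 converts that limit into a smaller required budget.

**Tool calls.** An action is a subset of tools, so $\ln K$ grows with the number of tools. Theorem 1 shows that rich menus raise the cost of privacy even against a single query.

## 3 Related Work

**Online allocation.** Without privacy, a budget of order $\ln m/\vartheta^2$ gives ratio $1-\vartheta$ for stochastic arrivals [8, 9]. Dual mirror descent combines $\sqrt T$ regret with the optimal adversarial ratio [10].

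**Private resource allocation.** JDP allocation goes back to Hsu et al. [3, 4]. For additive error $\vartheta T$, Huang and Zhu [5, 6] need budget $\widetilde O(\sqrt m/(\vartheta\epsilon))$ offline and $\widetilde O(\sqrt{mT}/(\vartheta\epsilon))$ online. Their offline lower bound pools the actions of $\Theta(B)$ users whose menus have size exponential in $m$. These bounds and those of [1] are polynomial in $m$, whereas Theorem 5 needs budget $\widetilde O(\sqrt{\ln K}/(\vartheta^2\epsilon))$. Ene et al. [12] study positive linear programs under standard DP, where the whole solution is released.

**Privacy against coalitions.** Kannan et al. [2] introduced privacy against a single user, separated it from JDP for exchange markets, and proposed the coalition definition used here. A related separation holds in multitask learning [7]. We know of no earlier bounds for budgeted allocation in terms of the coalition size.

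**Techniques we build on.** Our lower bounds combine fingerprinting [13, 14] with Hadamard reconstruction [15], following the composition idea of [13]. Theorem 4 uses subsample-and-aggregate [16], as in private prediction [17], together with the re-solving argument of [9].

Theorem 5 starts from randomized fictitious play [18]. Its private versions [19, 20] have rates of the same shape for bilinear games. We also use per-user privacy charging [21, 22], multiplicative covering updates [23], and generalization from privacy [24]. The new step is to let heavily charged users fade from the load and then repair the resulting policy.

## 4 Performance Metrics, Coalition Privacy and Performance Limits

**Assumption 1.** Menus have at most $K$ actions, where $K\ge4$, and include a null action $0$ with no reward or consumption. Rewards lie in $[0,1]$, consumption vectors lie in $[0,1]^m$, and each budget is $B\le T$. We take $0<\epsilon\le1$ and $0<\delta,\zeta\le1/(100T)$.

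Unequal budgets reduce to this case by rescaling, and $\alpha$ below is then the parameter of [1]. Put

$$
\rho=\frac BT,\qquad \alpha=\frac1\rho,\qquad L=\ln\frac{mT}{\delta\zeta},\qquad 
\Gamma=T\min\Big\{1,\frac{(\ln K)^{1/4}}{\sqrt{\epsilon B}}\Big\}.
$$

The letters $c,C,C_0$ denote absolute positive constants.

### 4.1 Performance Metrics

An algorithm is *feasible* if, on every context sequence, it respects all budgets with probability at least $1-\zeta$. For contexts drawn i.i.d. from an unknown $\mathcal P$, its *regret* is $\mathbb E[\mathrm{OPT}-F]$ and its *ratio* is $\mathbb EF/\mathbb E\,\mathrm{OPT}$.

A *policy* $\pi$ maps each context to a distribution on its menu. Write $f(\pi,y)$ and $b(\pi,y)$ for its expected reward and consumption on $y$, and $f(\pi)$ and $b(\pi)$ for their averages over $\mathcal P$. A policy is *admissible* if $b(\pi)\le\rho\mathbf 1$. Let $v$ be the supremum of $f(\pi)$ over admissible policies. Then $\mathbb E\,\mathrm{OPT}\le vT$ (Fact 3 in Appendix E).

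The policy $\pi^{\rm safe}$ takes a reward-maximizing action with probability $\rho$ and the null action otherwise. It is always admissible, leaks nothing, and earns at least $\mathrm{OPT}/\alpha$ in expectation on every sequence.

### 4.2 Privacy Definition and Performance Limits

**Definition 1 ($k$-coalition privacy [2]).** An algorithm is $k$-coalition private if the following holds. For all sequences $\mathbf y,\mathbf y'$ that differ only in round $t$, all sets $S\not\ni t$ of at most $k$ rounds, and all events $O$,

$$
\Pr_{\mathbf y}[(x_s)_{s\in S}\in O]\le e^\epsilon\Pr_{\mathbf y'}[(x_s)_{s\in S}\in O]+\delta .
$$

The case $k=T-1$ is $(\epsilon,\delta)$-JDP. Our first limit applies already to the weakest case, $k=1$.

**Theorem 1.** Let $m\ge\alpha\ge4$ and let $B\ge C$ be an integer. For every feasible $1$-coalition private online algorithm, there is a distribution on which its regret is at least

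$$
\frac{c}{\sqrt{\ln T}}\min\Big\{\Gamma,\frac{\sqrt{\alpha m}}{\epsilon}\Big\}.
$$

**Theorem 2.** Let $\kappa=\lfloor\min\{k,m/2,\alpha/5\}\rfloor$ and let $B$ be an integer with $C\ln T\le B\le\sqrt\kappa/(100\epsilon)$. For every feasible $k$-coalition private algorithm, there is a distribution with menus of size at most three on which its ratio is at most $119/120$.

The proofs are in Appendix A. In both, flexible users must fill the capacity that rigid users leave, so their actions correlate with the rigid users' data. This correlation is linear in the actions, so it can be bounded for one small coalition at a time.

## 5 Meta Algorithm

### 5.1 Design

Both of our algorithms use a *planner*, which sees the contexts but never the drawn actions or the alarm.

> **Algorithm 1: Plan–Monitor–Draw (PMD).** The inputs are a planner, a margin $\xi\le1/20$ and a sensitivity $\sigma\ge1$. In round $t$:
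>
> 1. Obtain a distribution $p_t$ on $\mathcal X_t$ from the planner.
> 2. With probability $3\xi$, output $0$. Otherwise draw from $p_t$, or from $\pi^{\rm safe}$ if the alarm has rung.
> 3. Pass $Z_t=\min\{2B,\max_j\sum_{s\le t}b_j(p_s,y_s)\}-\rho t$ to AboveThreshold (Fact 1), run with threshold $\xi B$, sensitivity $\sigma$ and privacy $\epsilon/3$. The alarm rings when it halts.

### 5.2 Conditions for Feasibility and Performance

**Theorem 3.** Suppose $\xi B\ge100L\sigma/\epsilon$ and $\xi^2B\ge100L$.

1. PMD is feasible.
2. Suppose that outside an event $\mathcal E$ we have $b_j(p_t,y_t)\le Y_{t,j}$ for all $t,j$, where $Y_{t,j}\in[0,1]$. Suppose also that, for each $j$, these variables can be revealed in increasing or in decreasing order of $t$ so that each has conditional mean at most $\rho$. Then the alarm rings with probability at most $\Pr[\mathcal E]+2e^{-L}$.

The proof is in Appendix B.

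## 6 Instantiated Algorithms and Their Analysis

### 6.1 PMD-Geo: Near-Optimal Ratio against $k$ Observers

The planner solves a regularized program on small subsets of the past and takes the geometric mean of the solutions. A geometric mean is multiplicatively stable and consumes no more than the arithmetic mean. The regularizer makes the two means nearly equal in value.

For a target ratio $1-\vartheta$, set

$$
\xi=\frac\vartheta{20},\quad \lambda=\ln(KT),\quad \eta=\frac\xi\lambda,\quad 
n=\Big\lceil\frac{C_0L}{\rho\eta^4}\Big\rceil,\quad \epsilon_0=\frac{\lambda n}{\xi T},\quad \sigma=5\epsilon_0B .
$$

Call a distribution *interior* if every non-null action has probability at least $e^{-\lambda}$. Define $\tilde f(\pi,y)=\sum_{x\ne0}f(x)\pi(x|y)^{1-\eta}$.

The *sample program* on $n$ contexts chooses an interior distribution for each. It maximizes the sum of $\tilde f$ subject to total expected consumption at most $\rho n\mathbf 1$. We take the optimum of least Euclidean norm, which is unique and so treats the contexts symmetrically. For a collection $S$ of $n-1$ contexts, let $\pi_S(\cdot|y)$ be the distribution that $y$ receives in the program on $S$ together with $y$.

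> **Algorithm 2: the Geo planner.** For $t\le\xi T$, plan the null action. For later $t$ and each $x\ne0$, let $p_t(x)$ be the geometric mean of $\pi_S(x|y_t)$ over all sets $S$ of $n-1$ earlier rounds. Give the remaining probability to $0$.

**Theorem 4.** Let $0<\vartheta<1$ and

$$
B\ge C\,\frac{L^2\ln^5(KT)}{\vartheta^6}\cdot\frac{\sqrt k}{\epsilon}.
$$

Then PMD-Geo is feasible and $k$-coalition private, and its ratio is at least $1-\vartheta$ for every $\mathcal P$.

The proof is in Appendix C. With Theorem 2, this shows that the budget needed for any fixed ratio in $(119/120,1)$ is $\sqrt k/\epsilon$, up to logarithms, whenever $k\le\min\{m/2,\alpha/5\}$.

### 6.2 PMD-Toll: Optimal Regret under JDP

This planner publishes a sequence of resource indices in place of noisy budgets.

**Definition 2 (Toll process).** There are $n$ records, indexed by $s$. Before each step, record $s$ contributes a vector $a_s\in[0,1]^m$ determined by $s$, its own data and the earlier outputs. The *load* is $\Lambda=\sum_sa_s$.

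The step outputs $J\in\{0,\dots,m\}$ with probability proportional to $o_J$. Here $o_0=1$ and $o_j=\omega e^{\beta\Lambda_j}$ for $j\ge1$. Output $0$ is a *tick* and output $j\ge1$ is a *toll* on resource $j$. The factor $\omega>0$ depends only on the number of earlier ticks, and the process stops after a prescribed number of ticks.

The process has *exposure* at most $H$ if $\sum_{\rm tolls}a_{s,J}\le H$ for every record, every value of its data and every output sequence.

The privacy loss of a toll process is governed by $\beta\sqrt H$, however many tolls it issues (Lemma 7). For a sample size $n$, set

$$
\gamma=\gamma_n=\sqrt{\frac{C_0L^3\sqrt{\ln K}}{\epsilon\rho n}},\qquad 
\Delta=\gamma\rho n,\qquad \beta=\frac{4L}\Delta,\qquad N=\Big\lceil\frac{L\ln K}{\gamma^2}\Big\rceil .
$$

> **Algorithm 3: the learner.** The inputs are contexts $y_1,\dots,y_n$ and $y'_1,\dots,y'_n$. If $\gamma>1/20$, return the null policy.
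>
> **Stage 1 (pricing).** Run a toll process for $n$ phases of $N$ ticks each. Let $i$ count the ticks so far and let $h\in\mathbb N^m$ count the tolls.
>
> - The odds are $o_j=\mu_j/n$, where $\mu_j=\frac1m\exp(\beta(\Lambda_j-\rho i/N))$.
> - The current policy is $\pi(x|y)\propto\exp\big(\gamma[\frac inf(x)-h^\top b(x)]\big)$. Let $\pi_s$ be its average over the moments just before the ticks of phase $s$.
> - Record $s$ contributes nothing until the end of phase $s$, when it *enters* with $\ell_s=b(\pi_s,y_s)$. Afterwards $a_s=w_s\ell_s$, where $w_s=(1+\frac1ne^{E_s/(40N)})^{-1}$ and $E_s$ is the sum of $\ell_{s,J}$ over the tolls since entry.
>
> **Stage 2 (repair).** Put $\ell'_s=b(\pi_s,y'_s)$ and $\phi(u)=\min\{1,e^u/n\}$. Reset $h$ to $0$ and run a toll process until its first tick, with
> $$a_s=(1-\phi(h^\top\ell'_s))\,\ell'_s,\qquad o_j=\exp(\beta(\Lambda_j-\rho n-4\Delta)).$$
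>
> **Output.** On context $y$, the policy $\pi^\circ$ picks $s$ uniformly, plays $0$ with probability $\phi(h^\top b(\pi_s,y))$, and otherwise follows $\pi_s$. Return the policy $\hat\pi$ that follows $\pi^\circ$ with probability $1/(1+8\gamma)$ and otherwise plays $0$.

The weights $w_s$ cap each user's exposure, but they make Stage 1 undercount consumption. We show that little weight is lost in total, so Stage 2 can restore feasibility cheaply.

> **Algorithm 4: the Toll planner,** used with $\xi=\gamma_T$ and $\sigma=1$.
>
> 1. For $n=1,2,4,\dots$, let $\hat\pi_t$ in rounds $(4n,8n]$ be the learner's output on rounds $(2n,4n]$. It is null for $t\le4$.
> 2. Plan $p_t=u\hat\pi_t+(1-u)\pi^{\rm safe}$, starting from $u=0$.
> 3. After each batch of $\lceil1/\epsilon\rceil$ rounds, let $\tilde d$ be the batch sum of $f(\hat\pi_t,y_t)-f(\pi^{\rm safe},y_t)$ plus Laplace noise of scale $6/\epsilon$. Add $\tilde d\sqrt{\epsilon/T}/L$ to $u$ and clip to $[0,1]$.

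If $\gamma_T>1/20$, PMD-Toll always plays $0$.

**Theorem 5.** PMD-Toll is feasible and $(\epsilon,\delta)$-JDP. Its regret is at most $CL^{5/2}\Gamma$ for every $\mathcal P$. On every fixed sequence, $F\ge\mathrm{OPT}/\alpha-CL^{5/2}\Gamma$ with probability at least $1-\zeta$.

The proof is in Appendix D. For fixed $\alpha,\epsilon,K$ and $L=O(\ln T)$, the last statement gives the asymptotic competitive ratio $1/\alpha$ in probability of [1].

Theorems 1 and 5 answer our question for regret. Under the hypotheses of Theorem 1, if $m\ge\epsilon T\sqrt{\ln K}$, then **for every $k$ from $1$ to $T-1$** the minimax regret lies between $c\Gamma/\sqrt{\ln T}$ and $CL^{5/2}\Gamma$.

This is consistent with Theorem 2. Its instances have many users with very small rewards, so their optimum is smaller than $\Gamma$.

## 7 Conclusion

Collusion among $k$ users multiplies the budget needed for a near-optimal ratio by $\sqrt k$. With many resources, it changes the minimax regret only by logarithmic factors, and that regret is governed by the menu size.

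**Limitations and future work.** Our online regret bounds need not match when $m\ll\epsilon T\sqrt{\ln K}$. In that range, for fixed $\alpha$, the term $\sqrt m/\epsilon$ in Theorem 1 agrees with the offline upper bound of [5]. We have not optimized the powers of $\vartheta$ or of the logarithms, and PMD-Geo is not computationally efficient as stated. As in [1], privacy is defined for context sequences fixed in advance. We report no experiments.

## Appendix A. Proofs of the Performance Limits

### A.1 A Linear Fingerprinting Lemma

We use the following form of the fingerprinting argument [13, 14].

**Lemma 6.** Draw $\theta$ uniformly from $[-1,1]^\kappa$. Given $\theta$, draw $z_1,\dots,z_n\in\{\pm1\}^\kappa$ with independent entries and mean $\theta$, and put $S=\sum_tz_t$. Let $V$ be a sum of at most $w$ random vectors in $[-1,1]^\kappa$, each of which is *individually* an $(\epsilon,\delta)$-DP function of $(z_t)$. If $w(\epsilon/\sqrt\kappa+2\delta)\le1/6$, then $\mathbb E\langle S+V,S\rangle\ge\kappa n^2/6$.

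*Proof.* The uniform prior gives $\mathbb E[\theta\mid z]=S/(n+2)$ and $\mathbb E\|S\|^2=\kappa n(n+2)/3$. So each summand $u$ of $V$ satisfies

$$
-\mathbb E\langle u,S\rangle=\frac{n+2}2\sum_t\mathbb E\langle u,\theta-z_t\rangle .
$$

Fix $t$ and let $u'$ be the output after $z_t$ is resampled. Put $X=\langle u,\theta-z_t\rangle$ and $X'=\langle u',\theta-z_t\rangle$. Both are at most $2\kappa$ in absolute value, and their laws are $(\epsilon,\delta)$-close in both directions. Also $\mathbb EX'=0$ and $\mathbb E|X'|\le\sqrt\kappa$. Hence

$$
\mathbb EX\le e^\epsilon\mathbb EX'_+-e^{-\epsilon}\mathbb EX'_-+4\kappa\delta\le2\epsilon\sqrt\kappa+4\kappa\delta .
$$

Summing over $t$ and $u$ gives $-\mathbb E\langle V,S\rangle\le\kappa n(n+2)/6$. ∎

Below, infeasible outcomes lower the expected regret by only $O(\zeta T)=O(1)$. Averaging over $\theta$ gives a fixed hard distribution.

### A.2 Proof of Theorem 1

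**Parameters.** Put

$$
A=\lfloor\alpha/4\rfloor,\quad m_0=\Big\lfloor\frac m{2A}\Big\rfloor,\quad 
\kappa=\min\{\lfloor\log_3(K-1)\rfloor,m_0\},\quad g=\frac{\min\{\sqrt\kappa/\epsilon,B\}}{200}.
$$

Let $d$ be the largest power of two not exceeding $\min\{m_0/\kappa,B/(5g)\}$. Then

$$
Ag\sqrt d\;\gtrsim\;\alpha\min\{g\sqrt{m_0/\kappa},\sqrt{gB}\}\;\gtrsim\;\min\{\Gamma,\sqrt{\alpha m}/\epsilon\}.
$$

To check the last step, note that the middle expression has order at least $T$ if $g=B/200$. Otherwise the first entry of its minimum is $\sqrt{m_0}/(200\epsilon)$. The second entry is at least the first when $\kappa=m_0$, and has order $(\ln K)^{1/4}\sqrt{B/\epsilon}$ when $\kappa<m_0$.

It therefore suffices to prove regret $\Omega(Ag\sqrt d/\sqrt{\ln T})$.

**The instance when $g\ge C\ln T$.** There are $A$ disjoint blocks. Each has $d$ groups of users and resources $(i',l,\pm)$ for $i'\in[d]$ and $l\in[\kappa]$. Let $M$ be a Hadamard matrix of order $d$. In group $i$, a non-null action with *label* $u\in\{-1,0,1\}^\kappa$ consumes $\frac12(1\pm M_{i'i}u_l)$ of resource $(i',l,\pm)$ in its block.

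Draw an independent $\theta$ for each group, as in Lemma 6. Each user has one of the following roles, or else only the null action.

- A *holder* (probability $g/T$ per group) has one non-null action. Its reward is $1$ and its label in $\{\pm1\}^\kappa$ has independent entries with mean $\theta$.
- A *prober* (probability $4g/T$ per group) may take any label, for reward $1/2$.
- A *filler* (probability $3B/T$ per block) may take the label $0$, for reward $1/2$.

These probabilities sum to at most one because $5gd\le B$. By Chernoff bounds, the following all hold with probability at least $1/2$: each group has between $g/2$ and $2g$ holders and between $2g$ and $8g$ probers, and each block has at least $2B$ fillers. Condition on such roles and fix a block. Let $n_i$ count the holders in group $i$, and put $\nu=(\sum_in_i^2)^{1/2}\ge g\sqrt d/2$.

**Loss of an allocation.** One can serve every holder, cancel each holder's label with a prober, and add fillers until $2B$ users are served. This is feasible. Compared with it, a feasible allocation that serves $2B-Y$ users and rejects $Z$ holders loses $(Y+Z)/2$.

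In group $i$, let $S_i$, $R_i$ and $V_i$ be the label sums of all holders, of rejected holders and of served probers. Feasibility says that

$$
\Big|\sum_iM_{i'i}(S_i+V_i-R_i)_l\Big|\le Y\qquad\text{for all }i',l.
$$

By orthogonality, the vector $((S_i+V_i-R_i)_l)_{i\in[d]}$ has Euclidean norm at most $Y$. The vector $((R_i)_l)_{i\in[d]}$ has norm at most $Z$. Cauchy–Schwarz gives

$$
\sum_i\langle S_i+V_i,S_i\rangle\le\kappa\nu(Y+Z).
$$

On infeasible outcomes, the left side is still at most $\kappa\nu T$.

**Privacy.** Each prober's label, taken as $0$ if it is unserved, is individually private in the holders' labels. Lemma 6 with $w=8g$ shows that the left side has expectation at least $\kappa\nu^2/6$. Thus $\mathbb E[(Y+Z)\mathbf 1_{\rm feasible}]\ge\nu/6-1$. Summing over blocks gives regret $\Omega(Ag\sqrt d)$.

**The case $g<C\ln T$.** Now $g\sqrt d\le\sqrt{CB\ln T}$, so regret $\Omega(A\sqrt B)$ suffices. This is the usual non-private argument (cf. [11]).

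Give each block one resource. Unit requests for it have reward $1$ with probability $B/T$ and reward $1/2$ with probability $\sqrt B/T$. With constant probability, the first half of the horizon brings $B/2\pm\sqrt B$ high requests and between $\sqrt B/4$ and $\sqrt B$ low ones.

Given any such first half, Berry–Esseen gives constant probability to each of two events: at least $B$ high requests arrive in total, or at most $B$ requests arrive in total. In the first event, every accepted low request costs $1/2$. In the second, every rejected one costs $1/2$. The decisions in the first half therefore lose $\Omega(\sqrt B)$ per block. ∎

### A.3 Proof of Theorem 2

Use resources $(l,\pm)$ for $l\in[\kappa]$, and draw $\theta$ as in Lemma 6.

- With probability $B/(2T)$, a user is a holder with a label $z$ drawn as in that lemma. It earns $1$ by taking one unit of $(l,z_l)$ for every $l$.
- For each $l$, with probability $4B/T$, a user is a prober of coordinate $l$. It earns $1/(2\kappa)$ by taking one unit of either $(l,+)$ or $(l,-)$.

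All other users have only the null action. Always $\mathrm{OPT}\le2B$.

With probability at least $0.9$, there are $n\in[B/4,B]$ holders and between $2B$ and $8B$ probers of each coordinate. Condition on such roles. Serving all holders and filling every resource with probers earns $B+n/2$. A feasible allocation that rejects $Z$ holders and leaves $Y_l$ units of pair $l$ unused earns less by

$$
D=\frac12\Big(Z+\frac1\kappa\sum_lY_l\Big).
$$

Let $S$ be the sum of the holders' labels and $V_l$ the sum of the signs given to probers of coordinate $l$. The two loads in pair $l$ differ by at most $Y_l$, so $|S_l+V_l|\le Y_l+Z$. Hence $\langle S+V,S\rangle\le2n\kappa D$ on feasible outcomes. It is at most $9Bn\kappa$ on all outcomes.

Split the probers into at most $8B$ teams, each with at most one prober per coordinate. A team has at most $k$ members, so its vector of signs is $(\epsilon,\delta)$-DP. Lemma 6 with $w=8B$ gives $\mathbb E[D\mathbf 1_{\rm feasible}]\ge n/12-1$. The regret is thus at least

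$$
0.9\,(B/48-1)-1\ \ge\ B/60\ \ge\ \mathbb E\,\mathrm{OPT}/120 .\qquad∎
$$

## Appendix B. Proof of Theorem 3

By Fact 1, with probability at least $1-e^{-L}$ the monitor errs by at most $48L\sigma/\epsilon<\xi B/2$. We work on this event.

(1) If the alarm has not rung before round $t$, then the planned consumption through round $t$ is at most $\rho t+\frac32\xi B+1\le\rho t+2\xi B$ per resource. After the alarm, each round uses at most $\rho$ in expectation. Given the plans and the alarm time, the draws are independent. Their total consumption has mean at most $(1-3\xi)(1+2\xi)B\le(1-\xi)B$. By Fact 2, some budget is exceeded with probability at most $me^{-\xi^2B/3}\le e^{-L}$. Finally, $2e^{-L}\le\zeta$.

(2) Fact 2 gives $\Pr[\sum_{s\le t}(Y_{s,j}-\rho)>\xi B/2]\le e^{-\xi^2B/12}$ for each $t$ and $j$. The union of these events has probability at most $e^{-L}$. Outside that union and $\mathcal E$, every $Z_t$ is at most $\xi B/2$, so the alarm does not ring. ∎

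## Appendix C. Proof of Theorem 4

Take $C$ large compared with $C_0$. Then $\epsilon_0\le\xi\epsilon/(500L\sqrt k)$ and $n\le\xi T$, and the hypotheses of Theorem 3 hold. So PMD-Geo is feasible.

**Privacy.** An earlier round belongs to at most an $n/(\xi T)$ fraction of the sets $S$, and $\ln\pi_S(x|y_t)\in[-\lambda,0]$. Changing that round therefore changes $\ln p_t(x)$ by at most $\epsilon_0$ for each $x\ne0$.

Consider the draw that round $t$ would make without an alarm. Its null probability is at least $3\xi$ and changes by at most $2\epsilon_0$. So this draw is $(\epsilon_0/\xi)$-DP in the other contexts. The draws are independent given the contexts, so any $k$ of them are $(\epsilon/2,\delta)$-DP by advanced composition.

The query $Z_t$ changes by at most $2B(e^{\epsilon_0}-1)+1\le\sigma$, so the alarm time is $\epsilon/3$-DP. The coalition's view is a randomized function of its own contexts, these draws and the alarm time.

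**The sample program is nearly optimal.** Let $\tilde v$ be the supremum of $\mathbb E_y\tilde f(\pi,y)$ over admissible interior policies. Let $\pi^0$ give probability $e^{-\lambda}$ to each non-null action. It consumes at most $1/T\le\xi\rho$ of each resource. Replacing the non-null probabilities of an admissible $\pi$ by $(1-\xi)\pi(x)+e^{-\lambda}$ shows that $\tilde v\ge(1-\xi)v$.

For an admissible interior $\pi$, the mixture $(1-\eta^2)\pi+\eta^2\pi^0$ has mean consumption at most $(1-\eta^2/2)\rho$. By Fact 2, it satisfies the constraints of the sample program with probability at least $1-\eta^2$, even conditionally on any one context. The expected value of the program is therefore at least $(1-2\eta^2)n\tilde v$.

Fix $y$ and $x\neq0$. Put $X=\pi_S(x|y)$ with $S\sim\mathcal P^{n-1}$, and $\bar X=\mathbb E_SX$. Write $\int G$ for $\mathbb E_y\sum_{x\ne0}f(x)G$. By symmetry of the program, $\bar X$ defines an admissible interior policy, and

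$$
(1-2\eta^2)\tilde v\le\int\mathbb E_SX^{1-\eta}\le\int\bar X^{1-\eta}\le\tilde v. \tag{1}
$$

**The geometric mean loses little.** Put $R=X/\bar X$, so that $R\ge e^{-\lambda}$ and $\mathbb E_SR=1$. We claim that

$$
R-1-\ln R\le2\lambda(\sqrt R-1)^2\le\frac{2\lambda}\eta\big(\eta+(1-\eta)R-R^{1-\eta}\big).
$$

For the first inequality, put $r=\sqrt R$ and write the left side as $(r-1)^2+2(r-1-\ln r)$. Then use $r-1-\ln r\le(r-1)^2(\frac12+\max\{0,-\ln r\})$ and $\lambda\ge2$. The second is the AM–GM inequality $(1-2\eta)R+2\eta\sqrt R\ge R^{1-\eta}$.

Since $\bar X\le\bar X^{1-\eta}$, it follows that

$$
e^{\mathbb E_S\ln X}\ge\bar X(1+\mathbb E_S\ln R)\ge\bar X-\frac{2\lambda}\eta\big(\bar X^{1-\eta}-\mathbb E_SX^{1-\eta}\big).
$$

For $t>\xi T$, Jensen's inequality gives $\mathbb E[p_t(x)\mid y_t=y]\ge e^{\mathbb E_S\ln X}$. Also $\bar X\ge e^{-\xi}\bar X^{1-\eta}$. By (1),

$$
\mathbb Ef(p_t,y_t)\ge\big(e^{-\xi}(1-2\eta^2)-4\xi\big)\tilde v\ge(1-7\xi)v .
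$$

**The alarm is rare.** For $t>\xi T$, let $Y_{t,j}$ be the arithmetic mean of $b_j(\pi_S,y_t)$ over the sets $S$. Put $Y_{t,j}=0$ for earlier $t$. By AM–GM, $b_j(p_t,y_t)\le Y_{t,j}$.

Condition on the multiset of the first $t$ contexts and on all later contexts. This determines $Y_{t',j}$ for every $t'>t$. For $t>\xi T$, the conditional mean of $Y_{t,j}$ is the consumption of a random member of the program on a random $n$-subset, which is at most $\rho$. By Theorem 3, the alarm has probability at most $2e^{-L}\le\xi\rho$.

An alarm before round $t$ is independent of $y_t$, and $\mathbb E\max_xf_t(x)\le v/\rho$ because $\pi^{\rm safe}$ is admissible. So alarms cost at most $\xi vT$, and

$$
\mathbb EF\ge(1-\xi)(1-3\xi)(1-7\xi)vT-\xi vT\ge(1-\vartheta)\,\mathbb E\,\mathrm{OPT}.\qquad∎
$$

## Appendix D. Proof of Theorem 5

### D.1 Toll Processes

The odds in a toll process are bounded, so its length has finite expectation. Suppose nonnegative numbers $X_1,\dots,X_m$ are determined before each step. A toll on $j$ is $o_j$ times as likely as a tick, so

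$$
\mathbb E\sum_{\rm tolls}X_J=\mathbb E\sum_{\rm ticks}\sum_{j=1}^mo_jX_j. \tag{2}
$$

**Lemma 7.** Consider a toll process with exposure at most $H$, where $H\ge L$.

(a) If $8\beta\sqrt{HL}\le\epsilon'\le1$, its output is $(\epsilon',e^{-L})$-DP.

(b) The probability that a tick occurs while some $j$ has $\Lambda_j\ge1$ and $o_j\ge U$ is at most $nH/U$.

*Proof.* (a) Let $a$ and $a'$ be the contributions of the changed record on two neighboring inputs, given the same history. Put $d_j=\beta(a'_j-a_j)$ and $d_0=0$. With expectations over the next output on the first input, the privacy loss of a step is $-d_J+\ln\mathbb Ee^{d}$.

Let $r=2L/\epsilon'\ge1$, so that $r\beta\le1/4$. For $|x|\le1/4$ we have $e^{x-3x^2}\le1+x-x^2$ and $e^x\le1+x+x^2$. Hence

$$
\mathbb E\big[e^{-rd-3r^2d^2}\big]\big(\mathbb Ee^d\big)^r\le\exp\big((r-r^2)\,\mathbb Ed^2\big)\le1 .
$$

So the accumulated loss $\mathcal L$ makes $\exp(r\mathcal L-3r^2\sum d_J^2)$ a supermartingale. Exposure gives $\sum d_J^2\le\beta^2\sum_{\rm tolls}(a_J+a'_J)\le2\beta^2H$. Therefore

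$$
\Pr[\mathcal L>\epsilon']\le\exp(-r\epsilon'+6r^2\beta^2H)\le e^{-L}.
$$

(b) Apply (2) with $X_j=\mathbf 1\{\Lambda_j\ge1\}$. The left side is at most $\mathbb E\sum_{\rm tolls}\Lambda_J\le nH$. ∎

Assume $\gamma\le1/20$ through Section D.3, and put $H=41NL$. Since $\gamma\Delta=C_0L^3\sqrt{\ln K}/\epsilon$, a large $C_0$ ensures

$$
\Delta\ge5,\quad \frac1{\gamma n}\le\beta\le\gamma,\quad 2\beta\rho n\le N,\quad H\le n^2,\quad 
8\beta\sqrt{HL}\le\frac\epsilon3,\quad 8\beta L\le\frac{\gamma\epsilon}3 .
$$

In Stage 1, $E_s$ increases in steps of at most one. So the exposure is at most

$$
1+\int_0^\infty\frac{du}{1+e^{u/(40N)}/n}=1+40N\ln(n+1)\le H.
$$

In Stage 2, a record stops contributing once $h^\top\ell'_s\ge\ln n$, so the exposure is at most $\ln n+1\le L$. Thus Stage 1 is $(\epsilon/3,e^{-L})$-DP in $(y_s)$. Given its output, Stage 2 is $(\gamma\epsilon/3,e^{-L})$-DP in $(y'_s)$.

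### D.2 The Pricing Stage

Let the inputs be i.i.d. from $\mathcal P$, and write $q_s=1-w_s$. Call the run *good* if no load ever exceeds $\rho n+\Delta+1$.

**Lemma 8.** The run is good with probability at least $1-e^{-L}$. Moreover, with $q_s$ evaluated at the end,

$$
\mathbb E\sum_sf(\pi_s)\ge(v-7\gamma)n,\qquad \mathbb E\Big[\mathbf 1_{\rm good}\sum_sq_s\Big]\le9\gamma n .
$$

*Proof.* Loads rise only at entries, by at most one, and each entry follows a tick. A bad run therefore has a tick with some $\Lambda_j>\rho n+\Delta$, and then $o_j\ge e^{4L}/(mn)$. By Lemma 7(b), this has probability at most $mn^4e^{-4L}\le e^{-L}$.

Stop the analysis at the end of phase $\tau$, the first phase whose entry makes the run bad, with $\tau=n$ on good runs. Up to that point all loads are at most $\rho n+2\Delta\le2\rho n$. Also $\mathbb E\tau\ge n-1$. Write

$$
\langle X\rangle=\frac1N\,\mathbb E\sum_{\text{ticks in phases}\le\tau}X,
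$$

with $X$ evaluated just before the tick. Let $Q=\mathbb E\sum_{s\le\tau}q_s$, evaluated at the stopping point.

*Primal potential.* Define

$$
\Phi=\frac n{\gamma N}\,\mathbb E_{y\sim\mathcal P}\ln\sum_x\exp\Big(\gamma\Big[\frac inf(x)-h^\top b(x)\Big]\Big).
$$

Initially $\Phi\le\gamma n$. We use $e^{az}\le1+(e^a-1)z$ for $z\in[0,1]$. A tick raises $\Phi$ by at most $(1+\gamma)f(\pi)/N$. A toll on $j$ lowers it by at least $(1-\gamma)nb_j(\pi)/N$.

For $\chi\in[0,1]$, comparison with an admissible policy played with probability $\chi$ gives $\Phi\ge\chi(iv-n\rho\|h\|_1)/N$. Applying (2) with $o_j=\mu_j/n$ yields

$$
\chi\big(v\,\mathbb E\tau-\rho\langle\|\mu\|_1\rangle\big)\le\gamma n+(1+\gamma)\langle f(\pi)\rangle-(1-\gamma)\langle\mu^\top b(\pi)\rangle. \tag{3}
$$

*Dual potential.* Let $W=\|\mu\|_1/\beta$, which starts at $1/\beta\le\gamma n$. It changes in three ways.

- A tick lowers $W$ by at least $(1-\gamma)\rho\|\mu\|_1/N$.
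- The entry of record $s$ raises $W$ by at most $(1+\gamma)\mu^\top\ell_s$. The context $y_s$ is independent of the process before its entry, and $\mu$ only decreases within a phase. So the expected total increase is at most $(1+\gamma)\langle\mu^\top b(\pi)\rangle$.
- A toll raises each entered $q_s$ by some $dq_s\le w_s/(40N)$. Each load thus falls by at most $1/\beta$. Since $1-e^{-z}\ge z/2$ on $[0,1]$, $W$ falls by at least $\frac12\sum_s(\mu^\top\ell_s)\,dq_s$.

Put $D=\mathbb E\sum_{\rm tolls}\sum_s(\mu^\top\ell_s)\,dq_s$. Since $W\ge0$,

$$
\tfrac12D+(1-\gamma)\rho\langle\|\mu\|_1\rangle\le\gamma n+(1+\gamma)\langle\mu^\top b(\pi)\rangle. \tag{4}
$$

Multiply (4) by $(1-\gamma)/(1+\gamma)$ and add (3) with $\chi=(1-\gamma)^2/(1+\gamma)\ge1-3\gamma$. The terms in $\mu$ cancel, leaving

$$
v\,\mathbb E\tau+0.4D\le\langle f(\pi)\rangle+6\gamma n. \tag{5}
$$

*Much of the weight is lost at high prices.* A toll on $j$ gives $dq_s\le q_s\ell_{s,j}/(20N)$. By (2), the expected increase of $q_s$ at moments when $\mu^\top\ell_s\le10$ is at most

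$$
\mathbb E\sum_{\text{ticks after entry}}\frac{10\,q_s}{20Nn}.
$$

There are at most $nN$ ticks and $q_s$ never decreases. Summed over $s$, these increases are therefore at most $Q/2$. The total expected increase is at least $Q-1$, because each $q_s$ starts at $1/(n+1)$. Thus $D\ge10(Q/2-1)$, and (5) gives

$$
\langle f(\pi)\rangle\ge vn+2Q-7\gamma n. \tag{6}
$$

Since $\langle f(\pi)\rangle=\mathbb E\sum_{s\le\tau}f(\pi_s)$, this proves the reward bound.

*Bounding $Q$.* The context $y_s$ is independent of $\pi_s$ and of the event $s\le\tau$. So

$$
\langle f(\pi)\rangle=\mathbb E\sum_{s\le\tau}f(\pi_s,y_s)\le Q+\mathbb E\sum_{s\le\tau}w_sf(\pi_s,y_s)\le Q+(1+2\gamma)vn .
$$

The last step is Fact 3, since the weighted loads are at most $(1+2\gamma)\rho n$. Comparing with (6) gives $Q\le9\gamma n$. ∎

### D.3 The Repair Stage

**Lemma 9.** The policy $\hat\pi$ is admissible with probability at least $1-ne^{-L}$, and $\mathbb Ef(\hat\pi)\ge v-CL\gamma$.

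*Proof.* We use two estimates for Stage 2. By Lemma 7(b), its final loads are at most $\rho n+5\Delta$, except with probability $e^{-L}$. By (2), the expected number of tolls on resources with load below $\rho n+3\Delta$ is at most $me^{-4L}\le e^{-L}$.

We also use generalization from privacy. Let $G$ be a $[0,1]$-valued function of a context, chosen from the outputs of both stages. Exchanging $y'_s$ with a fresh $y\sim\mathcal P$ gives

$$
\mathbb EG(y)\le e^\gamma\,\mathbb EG(y'_s)+e^{-L}. \tag{7}
$$

*Admissibility.* Let $\mathcal E$ be the event that some $b_j(\pi^\circ)$ exceeds $(1+8\gamma)\rho$, and let $j^*$ be the first such $j$. Apply (7) to

$$
G_s(y)=\mathbf 1_{\mathcal E}\,\big(1-\phi(h^\top b(\pi_s,y))\big)\,b_{j^*}(\pi_s,y)
$$

and sum over $s$. This gives

$$
(1+8\gamma)\rho n\Pr[\mathcal E]\le e^\gamma(1+5\gamma)\rho n\Pr[\mathcal E]+3ne^{-L}.
$$

Since $e^\gamma(1+5\gamma)\le1+7\gamma$, we get $\Pr[\mathcal E]\le3ne^{-L}/\Delta\le ne^{-L}$.

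*Transfer between the samples.* For $h\in\mathbb N^m$, put $\Psi(h)=\sum_s\min\{L,h^\top\ell_s\}$, and define $\Psi'$ likewise from $\ell'_s$. The policy $\pi_s$ is chosen before $y_s$ or $y'_s$ is used. So for fixed $h$, the difference $\Psi'(h)-\Psi(h)$ is a sum of martingale differences bounded by $L$. Azuma's inequality gives

$$
\Pr\big[\Psi'(h)-\Psi(h)>\gamma n+\Delta\|h\|_1\big]\le e^{-2\gamma\Delta\|h\|_1/L^2}\le e^{-3L\|h\|_1}.
$$

At most $m^r$ vectors have $\|h\|_1=r$, and $h=0$ cannot violate the bound. So it holds for all $h$ simultaneously, except with probability $e^{-L}$.

On a good run, $\Psi(h)\le\sum_s(w_sh^\top\ell_s+Lq_s)\le(\rho n+2\Delta)\|h\|_1+L\sum_sq_s$. Therefore, for all $h$,

$$
\Psi'(h)\le(\rho n+3\Delta)\|h\|_1+L\sum_sq_s+\gamma n. \tag{8}
$$

*Few users are rejected.* Write $\phi_s=\phi(h^\top\ell'_s)$ and $I=\{s:\phi_s<1\}$. For $s\in I$ we have $h^\top\ell'_s\le L-1$. So a toll on $j$ raises $\Psi'$ by at least

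$$
\sum_{s\in I}\ell'_{s,j}=\Lambda_j+\sum_{s\in I}\phi_s\ell'_{s,j}.
$$

The same toll raises $\sum_s\phi_s$ by at most $2\sum_{s\in I}\phi_s\ell'_{s,j}$, and this sum starts at $1$. If every toll has $\Lambda_j\ge\rho n+3\Delta$, then at the end

$$
\Psi'(h)\ge(\rho n+3\Delta)\|h\|_1+\tfrac12\Big(\sum_s\phi_s-1\Big).
$$

With (8), this gives $\sum_s\phi_s\le1+2L\sum_sq_s+2\gamma n$ on good runs, outside an event of probability $2e^{-L}$. Lemma 8 now yields $\mathbb E\sum_s\phi_s=O(L\gamma n)$.

By (7), $\pi^\circ$ rejects a fresh context with expected probability $O(L\gamma)$. The reward bound of Lemma 8 completes the proof. ∎

### D.4 The Online Algorithm

If $\gamma_T>1/20$, then $CL^{5/2}\Gamma\ge T$ and there is nothing to prove. Otherwise Theorem 3 applies and gives feasibility. Note that $L\gamma_TT=O(L^{5/2}\Gamma)$.

**Privacy.** Each context is a record in at most one toll process, so the learners' outputs together are $(\epsilon/3,\delta)$-DP. Given these outputs, a context changes one batch sum by at most $2$, so the noisy sums are $\epsilon/3$-DP. Given both, $p_t$ depends only on $y_t$. Hence $Z_t$ has sensitivity one and the alarm time is $\epsilon/3$-DP.

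Each action depends only on these three outputs, the user's own context and independent coins. Composition and the billboard lemma give JDP.

**The mixture tracks both policies.** There are at most $2\epsilon T$ batches. Except with probability $Te^{-L}$, all Laplace variables have magnitude at most $6L/\epsilon$, and then $|\tilde d|\le7L/\epsilon$.

Let $\eta'=\sqrt{\epsilon/T}/L$ and $u^*\in\{0,1\}$. Telescoping $(u-u^*)^2$ over any prefix of batches gives

$$
\sum(u^*-u)\tilde d\le\frac1{2\eta'}+\frac{\eta'}2\sum\tilde d^{\,2}=O\big(L\sqrt{T/\epsilon}\big).
$$

By Azuma's inequality for the symmetrically truncated noise, removing the noise changes the left side by $O(L^{3/2}\sqrt{T/\epsilon})$. An unfinished batch contributes $O(1/\epsilon)$. So, except with probability $3Te^{-L}$, the planned reward on every prefix is at least that of each of $\hat\pi_t$ and $\pi^{\rm safe}$, minus $O(\gamma_TT)$.

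**Fixed sequences.** After an alarm the algorithm uses $\pi^{\rm safe}$ itself. Given the plans and the alarm time, its expected reward is therefore at least $\rho\sum_t\max_xf_t(x)-O(\gamma_TT)$. The first term is at least $\mathrm{OPT}/\alpha$. By Hoeffding's inequality, the draws lose a further $O(\sqrt{TL})$, except with probability $e^{-L}$. The failure probabilities sum to less than $\zeta$.

**I.i.d. sequences.** By Lemma 9, all learned policies are admissible except with probability $Te^{-L}$. Apply Theorem 3(2) with $Y_{t,j}=b_j(p_t,y_t)\mathbf 1\{\hat\pi_t\text{ is admissible}\}$. The alarm has probability $O(Te^{-L})$, which costs $O(1)$ in expected reward. The reward bound of Lemma 9 is trivially true when $\gamma_n>1/20$. Summing over powers of two,

$$
\mathbb EF\ge\sum_t\mathbb Ef(\hat\pi_t)-O(\gamma_TT)\ge vT-O\Big(\sum_{n}nL\gamma_n+\gamma_TT\Big)=vT-O(L\gamma_TT).\qquad∎
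$$

## Appendix E. Standard Tools

**Fact 1 (Privacy tools [3, 25]).**

- *AboveThreshold* on $T$ queries of sensitivity $\sigma$ has an $\epsilon'$-DP halting time. With probability at least $1-e^{-L}$, every comparison it makes with the threshold is correct up to $16L\sigma/\epsilon'$.
- Under *basic composition*, privacy parameters add. Under *advanced composition*, $k$ mechanisms that are each $\epsilon_1$-DP are together $\big(\epsilon_1\sqrt{2k\ln(1/\delta)}+k\epsilon_1(e^{\epsilon_1}-1),\delta\big)$-DP.
- The *billboard lemma* says that an algorithm is $(\epsilon,\delta)$-JDP if each action is computed from that user's context and a common $(\epsilon,\delta)$-DP output.

**Fact 2 (Martingale Chernoff bound).** Suppose $[0,1]$-valued variables have successive conditional means that always sum to at most a constant $M$. Then their sum exceeds $M+z$ with probability at most $\exp(-z^2/(2M+2z/3))$.

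**Fact 3 (Averaging).** Let $y_1,\dots,y_n$ each have law $\mathcal P$, and let $p_s$ be an arbitrary random distribution on the menu of $y_s$. If $\mathbb E\sum_sb(p_s,y_s)\le a\rho n\mathbf 1$ with $a\ge1$, then $\mathbb E\sum_sf(p_s,y_s)\le avn$.

*Proof.* The policy $y\mapsto\frac1{an}\sum_s\mathbb E[p_s\mid y_s=y]$, completed by the null action, is admissible. ∎
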